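# Optimal Worst-Case Throughput of Localized Conflict-Free Link Scheduling Under the Physical Interference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much throughput localized link scheduling can guarantee under the physical interference model. We consider planar networks with path-loss exponent $\kappa>2$, link lengths in $[r,R]$ with $R$ below the maximum transmission range, and powers proportional to $(\text{length})^\beta$, $0\le\beta\le\kappa$. A localized algorithm uses information within a fixed radius, makes no channel measurements, and outputs a feasible schedule in every slot. Zhou et al. obtained a fraction below $1/4$ of the capacity region for $0<\beta<\kappa$, and a fraction $\Omega(1/\log|V|)$ for uniform power on $|V|$ nodes. We achieve exactly $1/2$ in both settings, with a radius independent of the network size, and prove that no finite radius guarantees more. We also show how the guarantee depends on the radius. For $\beta<2$ and $q=(\kappa-\beta)/(2-\beta)$, a fraction close to $1/(k+1)$ is achievable with radius of order $R(R/r)^{1/(q^k-1)}$, and this order is necessary for each fixed $k\ge1$. For $\beta\ge2$, radius $O(R)$ gives a fraction close to $1/2$. Our algorithms use local enumeration, which takes polynomial time when the physical parameters, including $R/r$, are fixed.

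**Index Terms.** Localized link scheduling, physical interference model, efficiency ratio, information radius.

## I. Introduction

Link scheduling decides which transmissions of a wireless network share each time slot, and thereby which traffic the network can carry. Activating a maximum weighted independent set of links (MWISL), with queue lengths as weights, supports the interior of the capacity region [2]. This rule needs every queue length in the network. In a large network one would rather let each node decide from its own neighborhood.

The physical interference model makes this difficult. A receiver hears the sum of all concurrent signals, so transmissions that a node cannot see may destroy a schedule that looks feasible locally. A localized algorithm must leave room for such transmissions, and this costs throughput.

Zhou, Li, Liu, Mao, Tang and Li [1] bounded the cost by combining partition and shifting with pick-and-compare. For powers $c\|l\|^\beta$ with $0<\beta<\kappa$, their efficiency ratio is $(1-2M/K)(1-\varepsilon)^2/4$, where $M,K,\varepsilon$ are design parameters. For uniform power it is $\Omega(1/\log|V|)$. In both cases the information radius depends on the physical parameters, including $r$ and $R$. To our knowledge, later work has determined neither the best ratio of a localized algorithm nor the radius that a given ratio requires.

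We address both questions for planar networks with $\kappa>2$, $0\le\beta\le\kappa$, and $R$ below the maximum transmission range. As in [1], every schedule must be feasible and nodes do not measure the channel. Write $\Delta=R/r$. Our contributions are the following.

1. We give a deterministic localized algorithm with efficiency ratio $1/2$ for all these power settings, including uniform power (Theorem 1). Its radius depends only on the physical parameters. There is no $\varepsilon$ loss in the ratio.
2. For $\beta<2$, we achieve $(1-\varepsilon)/(k+1)$ with radius $O_\varepsilon(R\Delta^{1/(q^k-1)})$, where $q=(\kappa-\beta)/(2-\beta)$. For $\beta\ge2$, we achieve $(1-\varepsilon)/2$ with radius $O_\varepsilon(R)$ for every $\Delta$ (Theorem 2).
3. We prove matching worst-case limits (Theorem 3). No finite radius gives more than $1/2$. For $\beta<2$ and fixed $k$, shrinking the above radius by a suitable constant factor, while keeping it at least $R$, lowers the best ratio to at most $(1+\varepsilon)/(k+2)$. These limits allow unbounded computation, memory and shared randomness.

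For $\beta<2$ the best ratio is thus essentially a staircase in the radius. With uniform power and $\kappa=4$, the steps $1/2,\,1/3,\,1/4$ begin at radii of order $R\Delta,\ R\Delta^{1/3},\ R\Delta^{1/7}$.

Section II sets up the model. Sections III and IV present the two algorithms, and Section V proves the limits. Section VI reviews earlier work, Section VII discusses the assumptions, and Section VIII concludes.

## II. Models and Assumptions

### A. Network communication model

A network consists of a finite set $V$ of nodes in the plane and a set $E$ of links. Link $l$ has sender $u_l$, receiver $v_l$ and length $\|l\|\in[r,R]$. We locate a link at its sender, so the distance between two links is the distance between their senders. Nodes know their coordinates, the slot number and the physical parameters, including $r$ and $R$. The number of nodes per unit area is unrestricted.

### B. Interference model

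The path gain at distance $x$ is $\eta x^{-\kappa}$ with $\kappa>2$. The noise is $\xi\ge0$ and the signal-to-interference-plus-noise ratio (SINR) threshold is $\sigma>0$. Link $l$ transmits at power $c\|l\|^\beta$, where $0\le\beta\le\kappa$. The uniform setting of [1] is $\beta=0$, and the setting called linear in [1] is $0<\beta<\kappa$.

We choose units so that $R=1$ and $c=\eta=1$. Then $\Delta=1/r$. Put

$$I(h,l)=\frac{\|h\|^\beta}{|u_h-v_l|^\kappa},\qquad I_S(l)=\sum_{h\in S\setminus\{l\}}I(h,l),\qquad T_l=\frac{\|l\|^{\beta-\kappa}}{\sigma}-\xi .$$

A set $S$ is an *independent set of links* (ISL), or a feasible schedule, if $I_S(l)\le T_l$ for all $l\in S$. This is the SINR condition. The assumption that $R$ is below the maximum range means that $b:=1/\sigma-\xi>0$. Hence

$$b\le b\|l\|^{\beta-\kappa}\le T_l\le\|l\|^{\beta-\kappa}/\sigma. \tag{1}$$

### C. Traffic model and localized scheduling

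The arrival vectors $A(t)$ are bounded and i.i.d. over time, with mean $\lambda$. Identifying a schedule with its indicator vector, the queues obey

$$Q(t+1)=\max\{0,Q(t)-S(t)\}+A(t+1).$$

The network is *stable* if $\limsup_t \frac1t\sum_{\tau<t}\sum_l\mathbb E\,Q_l(\tau)<\infty$. The capacity region $\Lambda$ is the convex hull of the ISLs. An algorithm achieves *efficiency ratio* $\gamma\le1$ if the network is stable whenever $\lambda\in\gamma'\Lambda$ for some $\gamma'<\gamma$.

**Definition 1.** An algorithm is *$D$-localized* if it meets two conditions.

- In each slot, a link computes its decision and its new memory state from the slot number, a shared random seed independent of the traffic, and the positions, identifiers, queue lengths and previous states of the links within distance $D$.
- The active links form an ISL in every slot, for all arrivals.

For given physical parameters, $\gamma^*(D)$ is the supremum of the ratios that a $D$-localized algorithm can achieve on all networks.

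Given $Q$, let $W(S)=\sum_{l\in S}Q_l$ and let $S^*$ be an MWISL. We use the following form of the standard drift argument [2], [3], proved in Appendix A.

**Proposition 1.** *Suppose each queue vector $Q$ determines ISLs $Y_1,\dots,Y_n$ of average weight at least $\gamma W(S^*)$, where $n$ is fixed. Divide time into frames of $n$ slots. In each frame, use the $n$ schedules determined by the queues at its start. This achieves efficiency ratio $\gamma$.*

We call the slots of a frame *phases*. Both of our algorithms have this form. They use no randomness, and a link stores only its own queue length at the start of the frame. Ties are broken by a fixed order of the links.

## III. The Algorithm With Efficiency Ratio One Half

### A. Basic idea

As in [1], we optimize separately inside squares that are kept apart by margins, and we shift the squares over time. Two losses arise. Some links must be dropped to make room for interference from other squares, and links in the margins are not optimized.

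Dropping one link makes room for all links near it. A cluster of three or more links of $S^*$ therefore needs to lose only a third of its weight, which leaves enough to pay for the margins. An isolated pair may lose half its weight and can afford no further loss. We protect such pairs by running a sparse background schedule in the margins.

### B. Detailed description

*Constants.* Put

$$\mu=1+\frac{3^\kappa r^{\beta-\kappa}}{\sigma},\qquad C_1=\frac{25\cdot2^\kappa}{1-2^{2-\kappa}},\qquad \Phi(x)=C_1\mu x^{2-\kappa}.$$

Choose an integer $d\ge2$ with $\Phi(d)\le b/4$, and let

$$\delta=\min\{b/4,\ \tfrac12r^\beta(96d+1)^{-\kappa}\}.$$

Choose an integer $M\ge9d$ with $\Phi(M)\le\delta$, and let $K=48M$.

*Partition and shifting.* A *cell* is a half-open unit square of the integer grid. For a shift $s\in\{0,\dots,K-1\}^2$, the lines $x\in s_1+K\mathbb Z$ and $y\in s_2+K\mathbb Z$ divide the plane into half-open *super-squares*. The *depth* of a link is the distance from its sender to the nearest of these lines. Within a super-square, the links of depth at least $M$ form the *sub-square*, and the others form the *margin*.

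A link in a sub-square is at distance at least $M$ from all links in other super-squares. An open interval of length $2j$ contains at most $2j$ integers. So for every link, every integer $j\ge1$ and a uniformly chosen shift,

$$\Pr[\text{depth}<j]\le4j/K. \tag{2}$$

*Background schedule.* Independently of $s$, group the cells into a grid of $d\times d$ *tiles*. The *leader* of a nonempty tile is its heaviest link. Two leaders are *adjacent* if their tiles share a side or a corner. A *peak* is a leader that is heavier, after tie-breaking, than all adjacent leaders.

For $\chi\in\{0,1\}^2$, the set $H_\chi$ consists of all peaks, together with every leader that is adjacent to no peak and whose tile index equals $\chi$ modulo 2.

**Algorithm 1.** There is one phase for each pair $(s,\chi)$. In that phase, each super-square $\Sigma$ proceeds as follows.

1. Let $F_\Sigma$ be the set of links of $H_\chi$ in the margin of $\Sigma$.
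2. Call a subset $X$ of the sub-square *admissible* if
$$I_{X\cup F_\Sigma}(l)\le T_l-\delta\ \ (l\in X),\qquad I_{X\cup F_\Sigma}(l)\le b/2\ \ (l\in F_\Sigma).$$
3. Find an admissible set $X_\Sigma$ of maximum weight, and activate $X_\Sigma\cup F_\Sigma$.

### C. Theoretical analysis and proof

The *density* of a link set is the largest total power of its links in one cell.

**Lemma 1.** *Every ISL has density at most $\mu$.*

*Proof.* Fix a link $l$ of the set. Its power is at most 1. The other senders in its cell are within distance $\sqrt2+1<3$ of $v_l$, so their total power is at most $3^\kappa T_l$. Now apply (1). ∎

**Lemma 2.** *Let $x\ge2$, and let $S$ have density at most $\mu'$. The links of $S$ at distance at least $x$ from a link $l$ cause interference at most $C_1\mu'x^{2-\kappa}$ at $l$.*

The proof is in Appendix B. We next show that the background schedule is sparse and yet has enough weight near every link. Let $N(l)$ be the set of links within distance $8d$ of $l$.

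**Lemma 3.** *Each $H_\chi$ has density at most 1, and $I_{H_\chi}(l)\le b/4$ for $l\in H_\chi$. Moreover, every link $l\in E$ satisfies*

$$\frac14\sum_\chi W(H_\chi\cap N(l))\ge Q_l .$$

*Proof.* No two members of $H_\chi$ are adjacent, so they are at mutual distance at least $d$. Each cell contains at most one of them. Lemma 2 bounds their interference by $\Phi(d)\le b/4$.

Let $l_0$ be the leader of the tile of $l$. If $l_j$ is not a peak, let $l_{j+1}$ be a heavier adjacent leader, and take a peak whenever one is adjacent. Stop at a peak or at $l_4$. The links obtained are distinct, have weight at least $Q_l$, and lie within distance $5\sqrt2\,d<8d$ of $l$.

If one of them is a peak, it belongs to all four sets $H_\chi$. Otherwise none of $l_0,\dots,l_3$ is adjacent to a peak, so each belongs to one of the four sets. In both cases the sum is at least $4Q_l$. ∎

In particular the empty set is admissible, so Algorithm 1 is well defined.

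**Lemma 4.** *There are disjoint sets $U,B\subseteq S^*$ such that:*

(a) *each link of $U$ is at distance more than $16d$ from every other link of $U\cup B$;*

(b) *$I_{U\cup B}(l)\le T_l-2\delta$ for all $l\in B$;*

(c) *$W(U)+\frac34W(B)\ge\frac12W(S^*)$.*

*Proof.* Join two links of $S^*$ when their distance is at most $16d$. From each component with at most two links, put one heaviest link into $U$. This keeps at least half the weight of these components.

In the remaining components, every ball of radius two hops contains at least three links. Take a maximal family of pairwise disjoint such balls, and delete a lightest link from each. Let $B$ be what remains of these components. It keeps at least two thirds of their weight. This gives (a) and (c).

By maximality, the two-hop ball around any $l\in B$ meets a chosen ball. Some deleted link $h$ is therefore within six hops of $l$, and $I(h,l)\ge r^\beta(96d+1)^{-\kappa}\ge2\delta$. Since $I_{S^*}(l)\le T_l$ and $h\notin U\cup B$, we obtain (b). ∎

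**Theorem 1.** *In the model of Section II, Algorithm 1 is $2K$-localized, where $K$ depends only on $\kappa,\beta,\sigma,b$ and $\Delta$. Its schedules have average weight at least $W(S^*)/2$ over the phases of a frame. It therefore achieves efficiency ratio $1/2$.*

*Proof.* We first prove feasibility and locality, and then bound the weight.

**Part I.** Each set $X_\Sigma\cup F_\Sigma$ is an ISL, and each cell lies in a single super-square. By Lemma 1, the whole schedule has density at most $\mu$.

A link $l\in X_\Sigma$ receives at most $T_l-\delta$ from $\Sigma$ and at most $\Phi(M)\le\delta$ from outside. A link $l\in F_\Sigma$ receives at most $b/2$ from $\Sigma$, at most $b/4$ from the other margins by Lemma 3, and at most $\Phi(M)\le b/4$ from the other sub-squares. By (1), the schedule is an ISL.

Membership in $H_\chi$ depends only on tiles at most two steps away. Each link can thus compute the outcome in its super-square from data within distance $\sqrt2(K+3d)\le2K$.

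**Part II.** Take $U,B$ from Lemma 4 and fix a phase $(s,\chi)$. Define the following sets.

- $U_0$ consists of the links of $U$ of depth less than $M+d$, and $U_1=U\setminus U_0$.
- $B_1$ consists of the links of $B$ of depth at least $3M$.
- $H'$ consists of the links of $H_\chi$ that lie in a margin or in $N(l)$ for some $l\in U_0$.

We compare the output with $Y=H'\cup U_1\cup B_1$.

Links of $H'$ have depth less than $M+9d\le2M$, so they are farther than $M$ from $B_1$. They are also farther than $d$ from $U_1$. For margin links this follows from the depths, and for the others it follows from Lemma 4(a). In particular, the three parts of $Y$ are disjoint.

Let $l\in H'\cup U_1$. All other links of $Y$ are at distance at least $d$ from $l$. Applying Lemma 2 to $H'$ and to $U_1\cup B_1$ separately gives

$$I_Y(l)\le2\Phi(d)\le b/2\le T_l-\delta .$$

For $l\in B_1$, Lemmas 4(b) and 2 give

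$$I_Y(l)\le T_l-2\delta+\Phi(M)\le T_l-\delta .$$

The part of $Y$ in the margin of $\Sigma$ is exactly $F_\Sigma$. Hence its part in the sub-square of $\Sigma$ is admissible, and the output has weight at least $W(Y)$.

Now average over $\chi$ with $s$ fixed. The sets $N(l)$, $l\in U_0$, are disjoint by Lemma 4(a). By Lemma 3, the average of $W(H')$ is at least $W(U_0)$. So the average output weight is at least $W(U)+W(B_1)$. Averaging over $s$ and using (2) and Lemma 4(c), we obtain at least

$$W(U)+\Big(1-\frac{12M}{K}\Big)W(B)=W(U)+\frac34W(B)\ge\frac12W(S^*).$$

Proposition 1 completes the proof. ∎

### D. Time and communication complexity

Once per frame, each link reports its queue length within distance $2K$. As in [1], this control traffic is not charged against throughput. By Lemma 1, an ISL in a super-square has at most $\mu K^2r^{-\beta}$ links. For fixed physical parameters, enumeration therefore takes time polynomial in the number of nearby links, although the exponent is large.

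## IV. The Algorithm for a Restricted Information Radius

The radius of Algorithm 1 grows with $\Delta$, because many short links can together emit a large power. We now handle smaller radii by time sharing among $k$ levels. A higher level may emit more power per cell, but it must also leave more room for outside interference.

For $\beta<2$ and an integer $k\ge1$, put

$$q=\frac{\kappa-\beta}{2-\beta}>1,\qquad D_k=\Delta^{1/(q^k-1)},\qquad \rho_i=D_k^{\,1-q^i}\quad(0\le i\le k).$$

For $\beta\ge2$ we use only $k=1$, with $D_1=1$, $\rho_0=1$ and $\rho_1=r$. Let $\theta=\max\{2-\beta,0\}$. In both cases $1=\rho_0\ge\dots\ge\rho_k=r$, and

$$\rho_i^{-\theta}=D_k^{\kappa-2}\rho_{i-1}^{\beta-\kappa}\qquad(1\le i\le k). \tag{3}$$

For $\beta<2$ this is the identity $(q^i-1)(2-\beta)=(\kappa-2)+(q^{i-1}-1)(\kappa-\beta)$.

Fix $\varepsilon\in(0,1)$. In this section the constants are

$$p=\frac\varepsilon4,\qquad m=\lceil4/p^2\rceil,\qquad a=\frac b{4m},\qquad C_2=3\Big(m+1+\frac{3^\kappa}\sigma\Big),$$

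$$\delta=\min\Big\{\frac{pb}8,\ (2+a^{-1/\kappa})^{-\kappa}\Big\},$$

$$M=\Big\lceil D_k\max\big\{2,(C_1C_2/\delta)^{1/(\kappa-2)}\big\}\Big\rceil,\qquad K=\lceil8/\varepsilon\rceil M .$$

A link set $X$ is a *level-$i$ set* if it has density at most $C_2\rho_i^{-\theta}$ and

$$I_X(l)\le T_l-\delta\rho_{i-1}^{\beta-\kappa}\qquad\text{for all }l\in X.$$

Every subset of a level-$i$ set is a level-$i$ set.

**Algorithm 2.** There is one phase for each shift $s$ and each of the $k+1$ entries $i$ of the list $(1,1,2,\dots,k)$. In that phase, every sub-square activates a level-$i$ subset of maximum weight. The margins are silent.

We will show that almost all of any ISL splits into $k+1$ sets whose levels are given by this list. Fix an ISL $S$. For $l\in S$, let $J(l)$ be the sum $I_S(l)$ with its $m$ largest terms removed, or zero if it has at most $m$ terms. For $0<\rho\le1$, define

$$S_\rho=\{l\in S:\ J(l)\le\rho^{\beta-\kappa}/\sigma\}.$$

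These sets grow as $\rho$ decreases, and $S_r=S$ by (1). Links with small $J$ cannot emit much power together.

**Lemma 5.** *The density of $S_\rho$ is at most $C_2\rho^{-\theta}$.*

The proof is in Appendix C. Links with large $J$ will gain room from random deletions. Links that have one strong interferer are handled by a two-coloring.

**Lemma 6.** *Call $l\in S$ exposed if $I(h,l)\ge a\|l\|^{\beta-\kappa}$ for some $h\in S\setminus\{l\}$. The set $S$ has a two-coloring in which every exposed link receives interference at least $\delta$ from some link of the other color.*

*Proof.* For each exposed $l$, choose a witness $f(l)$ and draw an arc $l\to f(l)$. Outdegrees are at most one, so each component has at most one cycle, and that cycle is directed. On each cycle take a longest link $l$, put $h=f(l)$, and delete the arc leaving $h$. The remaining graph is a forest, which we color properly with two colors.

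An exposed link that keeps its arc receives at least $a\ge\delta$ from its witness, which has the other color.

It remains to consider a link $h$ whose arc was deleted. The arc $l\to h$ survives, so $l$ has the other color. From $I(h,l)\ge a\|l\|^{\beta-\kappa}$ and $\|h\|\le\|l\|$ we get $|u_h-v_l|\le a^{-1/\kappa}\|l\|$. Therefore

$$|u_l-v_h|\le\|l\|+|v_l-u_h|+\|h\|\le(2+a^{-1/\kappa})\|l\|.$$

It follows that $I(l,h)\ge(2+a^{-1/\kappa})^{-\kappa}\|l\|^{\beta-\kappa}\ge\delta$. ∎

**Lemma 7.** *The set $S$ contains $k+1$ disjoint sets, of levels $1,1,2,\dots,k$, whose total weight is at least $(1-\varepsilon/2)W(S)$.*

*Proof.* Mark each link of $S$ independently with probability $p$. Call $l$ *good* if it is unmarked and the marked links cause interference at least $pJ(l)/2$ at $l$.

We show that the second condition fails with probability at most $p$. We may assume $J(l)>0$. Let $x_1\ge x_2\ge\cdots$ be the terms of $I_S(l)$. Put $y_j=\min\{x_j,x_m\}$ and $y=\sum_jy_j=mx_m+J(l)$. The sum of the $y_j$ over the marked links has mean $py$ and variance at most $px_my\le py^2/m$. By Chebyshev's inequality, it is below $py/2$ with probability at most $4/(pm)\le p$. Since $x_j\ge y_j$ and $y\ge J(l)$, the claim follows.

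Each link is thus good with probability at least $1-2p$. Fix a marking for which the set $\Gamma$ of good links has weight at least $(1-\varepsilon/2)W(S)$. Then

$$I_\Gamma(l)\le T_l-pJ(l)/2\qquad(l\in\Gamma). \tag{4}$$

For $2\le i\le k$, consider $\Gamma\cap(S_{\rho_i}\setminus S_{\rho_{i-1}})$. Its links have $J(l)>\rho_{i-1}^{\beta-\kappa}/\sigma$, and $p/(2\sigma)\ge pb/2\ge\delta$. By (4) and Lemma 5, it is a level-$i$ set.

Split the remainder $\Gamma\cap S_{\rho_1}$ by the coloring of Lemma 6. Both parts meet the density bound of level 1, by Lemma 5. Let $Z$ be one of the parts and let $l\in Z$. There are three cases.

- If $J(l)\ge b/4$, then (4) gives $I_Z(l)\le T_l-\delta$.
- If $I_S(l)\le T_l/2$, then $I_Z(l)\le T_l-b/2\le T_l-\delta$.
- Otherwise $I_S(l)-J(l)>T_l/4$. Some term of $I_S(l)$ then exceeds $T_l/(4m)\ge a\|l\|^{\beta-\kappa}$, so $l$ is exposed. Lemma 6 gives $I_Z(l)\le I_S(l)-\delta\le T_l-\delta$.

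Both parts are therefore level-1 sets, and the $k+1$ sets partition $\Gamma$. ∎

**Theorem 2.** *In the model of Section II, let $\varepsilon\in(0,1)$. Let $k\ge1$ if $\beta<2$, and $k=1$ if $\beta\ge2$. Algorithm 2 is $C_\varepsilon D_k$-localized and achieves efficiency ratio $(1-\varepsilon)/(k+1)$. The constant $C_\varepsilon\ge1$ depends only on $\varepsilon,\kappa,\sigma$ and $b$.*

*Proof.* In a phase of level $i$, the whole schedule has density at most $C_2\rho_i^{-\theta}$. By Lemma 2, (3) and the choice of $M$, the interference that an active link receives from other super-squares is at most

$$C_1C_2\rho_i^{-\theta}M^{2-\kappa}\le\delta\rho_{i-1}^{\beta-\kappa}.$$

So the schedule is an ISL. Decisions use only data within distance $\sqrt2K\le C_\varepsilon D_k$.

Apply Lemma 7 to $S^*$, and match the resulting sets with the entries of the list. Let $Z$ be the set matched with an entry $i$. Its intersection with any sub-square is a candidate there in the corresponding phases. By (2), the output weight in these phases, averaged over shifts, is at least $(1-4M/K)W(Z)\ge(1-\varepsilon/2)W(Z)$. The average over all phases is thus at least

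$$\frac{(1-\varepsilon/2)^2}{k+1}W(S^*)\ge\frac{1-\varepsilon}{k+1}W(S^*),$$

and Proposition 1 applies. ∎

The complexity analysis of Section III-D applies here as well.

## V. Performance Limits

We now show that the ratio of Theorem 1 and the orders of the radii in Theorem 2 for $\beta<2$ cannot be improved. The reason is that a group of links must behave in the same way whether or not distant groups carry traffic.

**Lemma 8.** *Suppose $E$ is partitioned into groups, each of which is an ISL, and links of different groups are at distance more than $D$. If a $D$-localized algorithm achieves ratio $\gamma>0$ on $E$, then $\gamma\mathbf 1\in\Lambda$.*

*Proof.* Fix $0<\gamma'<\gamma$. Start from empty queues, and give all links independent Bernoulli arrivals of rate $\gamma'$.

For a group $G$, consider a second execution with the same seed and the same arrivals in $G$, but with no arrivals elsewhere. By induction on the slots, the queues, states and decisions in $G$ agree in the two executions. The second execution has rate vector $\gamma'\mathbf 1_G\in\gamma'\Lambda$, so it is stable. This holds for every group, and hence the first execution is stable too.

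In the first execution, $\mathbb E\,Q(t)$ therefore stays bounded along a sequence $t\to\infty$. The queue dynamics give

$$\gamma'\mathbf 1\le\frac1t\sum_{\tau<t}\mathbb E\,S(\tau)+\frac{\mathbb E\,Q(t)}t .$$

The first term on the right lies in $\Lambda$. Since $\Lambda$ is compact and closed downward in the nonnegative orthant, $\gamma'\mathbf 1\in\Lambda$. Now let $\gamma'\to\gamma$. ∎

**Theorem 3.** *In the model of Section II, the following hold.*

(i) *$\gamma^*(D)\le1/2$ for every finite $D$.*

(ii) *Let $\beta<2$, $k\ge1$, $\varepsilon\in(0,1)$ and $\nu=(\kappa+1)/(\kappa-2)$. There is $c_\varepsilon>0$, depending only on $\varepsilon,\kappa,\sigma$ and $b$, such that*

$$\gamma^*(D)\le\frac{1+\varepsilon}{k+2}\qquad\text{whenever }\ 1\le D\le c_\varepsilon k^{-\nu}D_k .$$

*Proof.* (i) Let $z=b^{-1/\kappa}$. A *tight pair* consists of the links $(0,0)\to(1,0)$ and $(1,z)\to(0,z)$. Each receives interference exactly $b=T_l$ from the other. The pair is thus an ISL, and no further link can join it.

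Take two translated copies $G_0,G_0'$ at distance more than $D$. Any three of the four links include a whole pair, so every ISL has at most two links. Lemma 8 gives $4\gamma\le2$.

(ii) We add groups $G_1,\dots,G_k$. The links of $G_j$ have length $\rho_j$. Their senders form an $n_j\times n_j$ grid of spacing $C_3\rho_j$, where $n_j=\lceil D/\rho_j\rceil$ and $C_3\ge2$ satisfies

$$(2/C_3)^\kappa\sum_{w\in\mathbb Z^2\setminus\{0\}}|w|^{-\kappa}\le b/2 .$$

A sender at grid offset $w$ from a link is at distance at least $C_3\rho_j|w|/2$ from its receiver. The interference within $G_j$ is thus at most $b\rho_j^{\beta-\kappa}/2$, and $G_j$ is an ISL by (1).

Since $D\ge1$, each of the $k+2$ groups has diameter $O(D)$. Place them in a row at mutual distances greater than $D$, so that any two nodes are within distance $C_4kD$. Here $C_4$ depends only on $\kappa$ and $b$. Put $c_\varepsilon=(\varepsilon\sigma/(2C_4^\kappa))^{1/(\kappa-2)}$.

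Let $S$ be an ISL, and let $x_j=|S\cap G_j|/|G_j|$ for $j\ge1$. Suppose $x_j\ge\varepsilon/k$. By (3) and the bound on $D$, the interference from $S\cap G_j$ at every link outside $G_j$ is at least

$$\frac\varepsilon k\Big(\frac D{\rho_j}\Big)^2\frac{\rho_j^\beta}{(C_4kD)^\kappa}
=\frac{\varepsilon}{C_4^\kappa k^{\kappa+1}}\Big(\frac{D_k}D\Big)^{\kappa-2}\rho_{j-1}^{\beta-\kappa}
\ge\frac2\sigma\rho_{j-1}^{\beta-\kappa}.$$

By (1), this exceeds $T_l$ whenever $\|l\|\ge\rho_{j-1}$. So $S$ contains no link of either tight pair or of $G_1,\dots,G_{j-1}$.

We claim that every ISL satisfies

$$\frac12|S\cap(G_0\cup G_0')|+\sum_{j=1}^kx_j\le1+\varepsilon. \tag{5}$$

If all $x_j<\varepsilon/k$, this follows from the proof of (i). Otherwise take the largest $j$ with $x_j\ge\varepsilon/k$. All earlier terms vanish, $x_j\le1$, and the later terms sum to less than $\varepsilon$.

Inequality (5) is linear, so it holds on $\Lambda$. By Lemma 8 it holds at $\gamma\mathbf 1$, which gives $(k+2)\gamma\le1+\varepsilon$. ∎

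**Corollary 1.** *Fix $\kappa,\beta,\sigma,b$ and $\varepsilon\in(0,1)$.*

(a) *For each $\Delta$, $\gamma^*(D)=1/2$ for all sufficiently large $D$.*

(b) *If $\beta<2$, $k\ge2$ and $C_\varepsilon D_k\le D\le c_\varepsilon k^{-\nu}D_{k-1}$, then*
$$\frac{1-\varepsilon}{k+1}\le\gamma^*(D)\le\frac{1+\varepsilon}{k+1}.$$

(c) *If $\beta<2$ and $D\ge2C_\varepsilon$ is fixed, then as $\Delta\to\infty$,*
$$\frac{1-\varepsilon-o(1)}{\log_q\ln\Delta}\le\gamma^*(D)\le\frac{1+o(1)}{\log_q\ln\Delta}.$$

*Proof.* Part (a) combines Theorems 1 and 3(i). Part (b) combines Theorem 2 with Theorem 3(ii) for $k-1$.

For the lower bound in (c), take $k=\lceil\log_q(1+\log_2\Delta)\rceil$ in Theorem 2, so that $D_k\le2$. For the upper bound, fix $\zeta\in(0,1)$ and take $k=\lfloor(1-\zeta)\log_q\ln\Delta\rfloor$. Then $\ln D_k\ge(\ln\Delta)^\zeta$, so $c_\zeta k^{-\nu}D_k\to\infty$. Theorem 3(ii) gives $\gamma^*(D)\le(1+\zeta)/(k+2)$ for large $\Delta$. Now let $\zeta\to0$. ∎

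## VI. Related Work

Tassiulas and Ephremides [2] proved that maximum weight scheduling is throughput-optimal, and Lin and Shroff [3] analyzed approximate schedules. The shifting technique goes back to Hochbaum and Maass [4]. Tang et al. [5] applied it to distributed scheduling under binary interference. Selecting locally heaviest links, as our peaks do, is familiar from local greedy scheduling [6].

The closest work is that of Zhou et al. [1]. We take from it the model, the shifted sub-squares, and the idea of reserving part of each link's interference budget for the outside. Their factor $1/4$ comes from the signal strengthening lemma of Halldórsson and Wattenhofer [7]. Lemmas 4 and 7 replace that step, and the background schedule removes the loss at the margins.

Le et al. [8] introduced interference localization for longest-queue-first scheduling. A factor $1/2$ already appears there as a sufficient price for localizing the constraints. As described in [1], it is multiplied by the efficiency of the greedy rule, and the neighborhoods are computed centrally. The overall ratio is $\Omega(\Delta^{-\kappa})$ according to [9]. In Theorems 1 and 3, $1/2$ is the overall ratio and is shown to be optimal.

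Ásgeirsson, Halldórsson and Mitra [9] achieve ratio $\Omega(1/\log^2|E|)$ using random access and carrier sensing, and Kesselheim [10] has related results. These protocols allow failed transmissions and fall outside Definition 1. Aggarwal, Avestimehr and Sabharwal [11] study the cost of local knowledge in an information-theoretic model.

For centralized MWISL, Halldórsson and Mitra [12] give a constant approximation for $\beta=\kappa$. Zhou et al. [13] give an $O(\log\Delta)$ approximation for monotone sublinear powers. Halldórsson and Tonoyan obtain $O(\log^*\Delta)$ with power control [14] and $O(\log\log\Delta)$ with certain oblivious powers [15]. Doubly logarithmic losses, the threshold $\beta=2$, and constructions in which many short links overwhelm a long one already occur in [15]. That work measures the cost of choosing powers locally. Here the powers are the same for the algorithm and the optimum, and the loss comes from not knowing distant traffic.

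## VII. Discussions

*Scope of the limits.* Theorem 3 makes no claim about algorithms that sense the channel or risk failed transmissions. It remains true if every node knows the entire topology, since the proof of Lemma 8 varies only the traffic.

The hard networks consist of separated groups. Suppose decisions depend on the traffic only through the queue histories within distance $D$, as in Algorithms 1 and 2. Then the limits also hold for connected networks: join the groups by links without traffic, whose queues stay empty and reveal nothing. We claim no such limit for algorithms that relay information across a connected network.

*Schedules with spare SINR.* Tight pairs account for exactly one unit in the denominator $k+1$. Fix $0<\zeta\le b/2$, and measure efficiency against the convex hull of the sets satisfying $I_S(l)\le T_l-\zeta$ for all $l\in S$. Theorem 2 then holds with ratio $(1-\varepsilon)/k$, where $C_\varepsilon$ also depends on $\zeta$. Indeed, after replacing $\delta$ by $\min\{\delta,\zeta\}$, the coloring is unnecessary and level 1 is listed once. Theorem 3(ii) holds with $(1+\varepsilon)/(k+1)$. For this, replace the two tight pairs by one link of length 1, with coefficient 1 in (5). The grids already have the required spare room. So the staircase persists when exactly tight schedules are excluded.

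*Computation and delay.* Our constants and frames are large, and the running time is not polynomial uniformly in $\Delta$. We give no delay guarantee beyond stability.

## VIII. Conclusion

For planar networks with $\kappa>2$ and powers $c\|l\|^\beta$, $0\le\beta\le\kappa$, the best worst-case efficiency ratio of always-feasible localized scheduling is exactly $1/2$. It is attained at a radius independent of the network size. For $\beta<2$, smaller radii lead through ratios close to $1/3,1/4,\dots$, and each step is located up to a constant factor. It remains open to describe $\gamma^*(D)$ within the transitions between steps, and to decide whether exactly $1/2$ is attainable at radius $O(D_1)$ for every $\beta$.

## Appendix A. Proof of Proposition 1

Let $\lambda\in\gamma'\Lambda$ with $\gamma'<\gamma$, and consider a frame starting at time $t$. Let $\bar A_l$ be the number of arrivals at $l$ in the frame, and $\bar S_l$ the number of slots in which $l$ is scheduled. Both are bounded, and

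$$Q_l(t+n)\le\max\{0,Q_l(t)-\bar S_l\}+\bar A_l .$$

Squaring and summing gives, for a constant $C$ independent of $t$ and $Q(t)$,

$$\mathbb E\big[\|Q(t+n)\|_2^2-\|Q(t)\|_2^2\mid Q(t)\big]\le C+2n\big(Q(t)\cdot\lambda-\gamma W(S^*)\big).$$

We have $Q(t)\cdot\lambda\le\gamma'W(S^*)$. Every single link is an ISL, so $W(S^*)\ge\frac1{|E|}\sum_lQ_l(t)$. The drift is therefore at most

$$C-\frac{2n(\gamma-\gamma')}{|E|}\sum_lQ_l(t).$$

Taking expectations and summing over frames bounds the average expected backlog at the starts of frames. Queues change by a bounded amount within a frame, so the network is stable. ∎

## Appendix B. Proof of Lemma 2

For $j\ge0$, consider the senders whose distance from $u_l$ lies in $[2^jx,2^{j+1}x)$. They occupy at most $(2^{j+2}x+2)^2\le25\cdot4^jx^2$ cells. Each is at distance at least $2^jx-1\ge2^{j-1}x$ from $v_l$. The total interference is thus at most

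$$\sum_{j\ge0}25\cdot4^jx^2\mu'(2^{j-1}x)^{-\kappa}=C_1\mu'x^{2-\kappa}.\qquad∎$$

## Appendix C. Proof of Lemma 5

We use a Vitali-type covering argument. For $l\in S_\rho$, put $x_l=\max\{\rho,\|l\|\}\le1$. The definition of $S_\rho$, feasibility of $S$ and (1) give $J(l)\le x_l^{\beta-\kappa}/\sigma$.

Fix a cell and consider the links of $S_\rho$ in it. Repeatedly choose a longest remaining link $l$, and remove it together with all remaining links within distance $2x_l$.

Each link removed in this step has power at most $x_l^\beta$, and its sender is within distance $3x_l$ of $v_l$. Apart from $l$ and its $m$ strongest interferers, each such link $h$ contributes at least $\|h\|^\beta(3x_l)^{-\kappa}$ to $J(l)$. The power removed in the step is therefore at most

$$(m+1)x_l^\beta+(3x_l)^\kappa J(l)\le\frac{C_2}3x_l^\beta\le\frac{C_2}3\rho^{-\theta}x_l^2,$$

where the last inequality uses $\rho\le x_l\le1$.

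The values $x_l$ of the chosen links do not increase, so the disks of radius $x_l$ around their senders are disjoint. These disks lie in a square of side 3, which gives $\sum x_l^2\le9/\pi<3$. The total power in the cell is thus at most $C_2\rho^{-\theta}$. ∎
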